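# How Individual Can the Individual Task Mutual Information Bound Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individual task mutual information (ITMI) bound of Jose and Simeone controls the meta-generalization gap through the information that the hyperparameter holds about the entire data set of a task. This paper asks what can be guaranteed from the information $\eta$ that it holds about only $k$ samples of a task. For unrestricted base-learners, no nontrivial guarantee exists. For base-learners that minimize the training loss over $M$ models, with $M$ polynomial in $k$, the best possible bound is shown to be
$$\sqrt\eta+\frac1{\sqrt k}\min\Big\{1,\frac{M^{1/4}}{\sqrt{\min\{k,\log(e/\eta)\}}}\Big\},$$
up to powers of $\log k$ and the usual within-task term. In particular, a hyperparameter that is exactly independent of every $k$ samples of a task can still meta-overfit, by about $\min\{M^{1/4}/k,\,k^{-1/2}\}$. For $\log k\ll\log M\ll k$, this residual is determined with its sharp constant. As an application, we find the number of samples per task needed to choose between two finite model classes.

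## 1. Introduction

A meta-learner uses data from $N$ related tasks, with $m$ samples each, to select a hyperparameter $U$ for a base-learner [1]. Its training loss is informative about new tasks only if the *meta-generalization gap* $\Delta\mathcal L$ is small. Jose and Simeone [2] bounded the average gap by mutual information (MI). For losses in $[0,1]$ and joint within-task training and test sets, their ITMI bound reads
$$|\mathbb E[\Delta\mathcal L]|\le\frac1N\sum_{i=1}^N\sqrt{\tfrac12 I(U;Z_i^m)}+\mathbb E_{\tau\sim P_T}\Big[\frac1m\sum_{j=1}^m\sqrt{\tfrac12I(W;Z_j|T=\tau)}\Big].\tag{1}$$
With separate training and test sets, only the first term appears.

The two terms treat the data differently. The model $W$ is compared with one sample at a time, whereas $U$ is compared with all $m$ samples of task $i$ at once. It is natural to try to replace $Z_i^m$ by a few of its samples.

For example, in the Bernoulli problem of [2], two samples can replace all $m$ at no cost. When the tasks coincide, this shrinks the first term of (1) by a factor of at least $\sqrt{m/2}$ (Section 5.1). In this paper, we determine how far such a refinement can go in general.

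### 1.1. Main Contributions

Let $\Gamma_{k,M}(\eta)$ be the best bound available when $U$ holds at most $\eta$ nats about any $k$ samples of a task and the base-learner performs empirical risk minimization (ERM) over $M$ models.

- Theorem 1 gives two $k$-sample ITMI bounds, valid for both separate and joint within-task training and test sets.
- Theorem 2 gives a lower bound that matches them, for every $\eta\in[0,1]$ and $M\le k^8$, up to powers of $\log k$.
- Theorem 3 treats larger $M$ without logarithmic loss.

At zero information, the results are as follows.

| Number of models | $\Gamma_{k,M}(0)$ | Accuracy |
|---|---|---|
| $2\le M\le k^2$ | $M^{1/4}/k$ | factor $O(\log^{3/2}k)$ |
| $k^2\le M\le k^8$ | $1/\sqrt k$ | factor $O(\log^{3/2}k)$ |
| $k^8\le M\le e^k$ | $\sqrt{\log M/k}$ | constant factor |
| $\log k\ll\log M\ll k$ | $\sqrt{\log M/(2k)}$ | factor $1+o(1)$ |

### 1.2. Related Work

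MI bounds originate in [3,4], and their individual-sample form in [5]. The meta-learning bounds of [2] were developed further in [6–9]. Sample-wise versions appear in [8,9], but they involve task-specific models, or losses evaluated at them, and these models are computed from whole data sets. We know of no earlier result on how many samples must be compared with the hyperparameter alone.

The closest limitation result is due to Harutyunyan, Ver Steeg and Galstyan [10]. They show that, in single-task learning, the squared gap cannot be bounded through single samples but can be bounded through pairs. Losses of a fixed order, such as pairwise losses, are treated in [11]. Futami and Fujisawa [12] treat objectives defined by an optimization over the batch, using information terms that involve the full supersample. The ERM training loss is such an objective, and it has no fixed order.

For one Bernoulli parameter per task, the rate $\max\{1/k,1/\sqrt{k\log N}\}$ is known for learning the distribution of the parameters [13,14]. It has the same shape as our bound for constant $M$ and $\eta=1/N$. The main novelty here is the dependence on $M$. Aliakbarpour et al. [15] study meta-learning from few samples per task, and their agnostic guarantees use at least order $1/\epsilon^2$ samples per task.

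Our proofs borrow several ideas. The duality between moment matching and polynomial approximation is standard [16,17], and its link to secret sharing appears in [18]. Chebyshev approximation of AND, and the converse through Markov's inequality, come from [19]. Expanding an outer polynomial and then approximating each term to exponential accuracy is a method of Sherstov [20] and of Bun, Kothari and Thaler [21]. Their inner functions are conjunctions. Ours are thresholds of arbitrarily dependent means, which require the estimator of Lemma B1.

### 1.3. Notation

Logarithms are natural, and $k,M\ge2$. The symbols $c,C$ denote positive universal constants that may change between occurrences. We write $\operatorname{osc}f=\sup f-\inf f$, and $\|f\|_J$ for the supremum of $|f|$ on $J$. Total variation distance, $\mathrm{TV}$, is half the $\ell_1$ distance.

## 2. Problem Definition

### 2.1. Generalization Gap for Meta-Learning

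We use the setting of [2]. Tasks $T_1,\dots,T_N$ are i.i.d. from $P_T$, and $Z_i^m$ consists of $m$ i.i.d. samples from $P_{Z|T_i}$. The meta-learner is a kernel $P_{U|Z^m_{1:N}}$. For a loss $l(w,z)$, let $L_g(w|T)$ be its mean under $P_{Z|T}$, and let $L_t(w|A)$ be its average over a data set $A$.

With *separate* sets, the base-learner produces $W$ from $u$ and $m_{\rm tr}$ samples of a task. The per-task training loss is the average loss of $W$ on the remaining $m_{\rm te}$ samples. With *joint* sets, all $m$ samples serve both purposes.

In either case, $\mathcal L_t(u|Z^m_{1:N})$ averages the per-task training loss over the $N$ tasks and the randomness of the base-learner. The quantity $\mathcal L_g(u)$ is the expectation of $L_g(W|T)$ on a fresh task. The gap is
$$\Delta\mathcal L=\mathcal L_g(U)-\mathcal L_t(U|Z^m_{1:N}).$$

### 2.2. The $k$-Sample Information

Writing $Z_{i,S}$ for the samples of task $i$ with indices in $S$, define
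$$I_k=\frac1N\sum_{i=1}^N\max_{|S|\le k}I(U;Z_{i,S}).$$
For a meta-learner that treats the tasks symmetrically, the first term of (1) is $\sqrt{I_m/2}$.

**Assumption 1.** The loss takes values in $[0,1]$. Each hyperparameter $u$ specifies models $w_1(u),\dots,w_M(u)$, and the base-learner returns one with the smallest loss on its training samples.

The set of hyperparameters and the meta-learner are unrestricted. To account for within-task uncertainty, let
$$\varepsilon_m=\sqrt{\frac{\log M}{2m}}\ \ \text{(joint)},\qquad \varepsilon_m=\sqrt{\frac{\log M}{2m_{\rm tr}}}+\sqrt{\frac{\log M}{2m_{\rm te}}}\ \ \text{(separate)}.$$

**Definition 1.** $\Gamma_{k,M}(\eta)$ is the smallest number such that
$$\mathbb E[\Delta\mathcal L]\le\Gamma_{k,M}(\eta)+\varepsilon_m$$
in every problem, of either class and with any $N$ and $m$, that satisfies Assumption 1 and $I_k\le\eta$.

## 3. Reduction to a Single-Task Problem

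In this section, we express $\Gamma_{k,M}$ through an estimation problem for a single task.

### 3.1. Preliminaries

We use two standard inequalities. First, if $\hat\mu$ is the average of $n$ i.i.d. vectors in $[0,1]^M$ with mean $\mu$, then
$$\mathbb E\max_h(\mu_h-\hat\mu_h)\le\sqrt{\log M/(2n)}.\tag{2}$$
Second, Markov's inequality states that a real polynomial $q$ of degree at most $D$ satisfies, on any interval $J$,
$$\|q'\|_J\le D^2\operatorname{osc}_J(q)/|J|.\tag{3}$$

Let $\mathcal Y=\{0,1\}^M$. For a distribution $p$ on $\mathcal Y$, whose coordinates may be dependent, put $\Phi(p)=\min_h\mathbb E_p[Y_h]$. For a prior $\pi$ on such distributions, put $\pi^{(k)}=\mathbb E_{p\sim\pi}[p^{\otimes k}]$. Define
$$\Omega(\delta)=\sup\big\{\mathbb E_{\pi_0}\Phi-\mathbb E_{\pi_1}\Phi:\ \mathrm{TV}(\pi_0^{(k)},\pi_1^{(k)})\le\delta\big\}.$$
Duplicating a coordinate shows that $\Omega$ is nondecreasing in $M$.

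For $g:\mathcal Y^k\to\mathbb R$, let $P_g(p)=\mathbb E_{p^{\otimes k}}[g]$. For $\eta\in[0,1]$, let
$$\kappa=\min\{k,\log(e/\eta)\},$$
with $\kappa=k$ at $\eta=0$.

### 3.2. Two Lemmas

**Lemma 1.** *We have $\Gamma_{k,M}(0)=\Omega(0)$ and, for $\eta\in[0,1]$,*
$$\tfrac12\max\{\Omega(\eta/2),\sqrt{\eta/2}\}\le\Gamma_{k,M}(\eta)\le\Omega(\sqrt{\eta/2}).$$
*The lower bounds are approached in each of the two classes, for every fixed $N$, as the within-task sample sizes grow.*

**Lemma 2.** *We have*
$$\Omega(\delta)=\inf_g\{\operatorname{osc}(\Phi-P_g)+\delta\operatorname{osc}g\}.\tag{4}$$
*Moreover, whenever $\frac12\Omega(\eta/2)<\mathcal E\le1$, some $g$ satisfies $|P_g-\Phi|\le\mathcal E$ and $|g|\le e^{3\kappa}$ everywhere.*

*Proofs.* See Appendix A. ∎

By the last sentence of Lemma 1, the lower bounds below survive if $\varepsilon_m$ is replaced by any remainder that vanishes with the within-task sample sizes.

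## 4. Optimal $k$-Sample Bounds for Meta-Learning

We first derive upper bounds and then show that they cannot be substantially improved.

### 4.1. Upper Bounds

**Theorem 1.** *For all $\eta\ge0$,*
$$\Gamma_{k,M}(\eta)\le\sqrt{\eta/2}+\sqrt{\log M/(2k)}.\tag{5}$$
*If $M\le k^2$, then for every $b\in[1,k]$,*
$$\Gamma_{k,M}(\eta)\le\sqrt{2e^{b}\eta}+C\,\frac{M^{1/4}\log^{3/2}k}{\sqrt{kb}}.\tag{6}$$

*Proof.* See Appendix B. ∎

Bound (5) comes from running ERM on $k$ samples. Bound (6) comes from reproducing, in expectation, the ERM loss on about $kb/\sqrt M$ samples while observing only $k$. It trades a larger multiplier on the information for a smaller residual.

### 4.2. Lower Bounds

Define
$$R_{k,M}(\eta)=\frac1{\sqrt k}\min\Big\{1,\frac{M^{1/4}}{\sqrt\kappa}\Big\}.$$

**Theorem 2.** *For $2\le M\le k^8$ and $\eta\in[0,1]$,*
$$c\Big(\sqrt\eta+\frac{R_{k,M}(\eta)}{\log^{3/2}k}\Big)\le\Gamma_{k,M}(\eta)\le\sqrt{\eta/2}+C\,R_{k,M}(\eta)\log^{3/2}k.$$
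*The lower bound holds for all $M\ge2$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *If $k^8\le M\le e^k$, then $\Gamma_{k,M}(0)\ge c\sqrt{\log M/k}$. If $\log M/\log k\to\infty$ and $\log M/k\to0$, then*
$$\Gamma_{k,M}(0)=(1-o(1))\sqrt{\log M/(2k)}.$$

*Proof.* See Appendix D. ∎

The main lower bounds test an estimator only on product distributions. They rely, however, on the bound $|g|\le e^{3\kappa}$, which uses the accuracy of $g$ on dependent distributions as well.

### 4.3. Discussion on Bounds

By Theorem 3, the residual in (5) is asymptotically optimal for large classes, including its constant. No change in the dependence on $I_k$ can reduce it, since the examples have $I_k=0$.

For smaller classes the residual can be reduced, but only at very low information. By Theorem 2, improving on $k^{-1/2}$ by more than logarithmic factors requires both $M\ll k^2$ and $\log(1/I_k)\gg\sqrt M$.

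Some restriction on the base-learner is necessary. Appendix A gives a base-learner with two models, which does not perform ERM, for which $I_k=0$ and the gap is arbitrarily close to one.

## 5. Applications

We first revisit the example of [2], and then consider meta-learning from short tasks.

### 5.1. Parameter Estimation

In the joint Bernoulli example of [2], the loss is $(w-z)^2$. The base-learner returns $\alpha\bar Z+(1-\alpha)u$, where $\bar Z$ is the sample mean and $\alpha,u\in[0,1]$. The per-task training loss equals
$$\frac1{m^2}\sum_{j,j'}\Big[(1-\alpha)^2(Z_j-u)(Z_{j'}-u)+\tfrac12(Z_j-Z_{j'})^2\Big].$$
Each bracket lies in $[0,1]$ and involves at most two samples. Applying Pinsker's inequality to each bracket replaces the first term of (1) by $\sqrt{I_2/2}$.

To quantify the gain, suppose that the meta-learner ignores the order of samples within a task, as it does in [2]. The increments
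$$I(U;Z_{i,j}|Z_{i,<j},T_i)=I(U,Z_{i,<j};Z_{i,j}|T_i)$$
are then nondecreasing in $j$. Hence, for $k\le m$,
$$I_k\le\frac1N\sum_i\Big[I(U;T_i)+\frac kmI(U;Z_i^m|T_i)\Big],$$
with equality at $k=m$. Information about sampling noise is thus discounted by $k/m$. For identical tasks, $I_2\le2I_m/m$.

### 5.2. Choosing a Model Class from Short Tasks

Suppose that there are two hyperparameters, each specifying $M$ models, and that each of $N$ tasks supplies only $k$ samples. As in [1,15], the goal is to minimize $\mathbb E_T\min_hL_g(w_h(u)|T)$. The minimax expected excess loss $\mathcal X_N$ satisfies
$$\tfrac14\Omega\big(1/(4N)\big)\le\mathcal X_N\le\Omega(N^{-1/2}).$$

For the upper bound, round each loss to a random bit with the same mean, and choose the hyperparameter with the smaller average of $g$ over tasks. The expected excess is at most $\operatorname{osc}(\Phi-P_g)+\operatorname{osc}(g)/\sqrt N$, so (4) applies.

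For the lower bound, take priors that are feasible for $\Omega(1/(4N))$. Give the two hyperparameters independent loss vectors governed by $(\pi_0,\pi_1)$ or by $(\pi_1,\pi_0)$. The two data laws are within total variation $1/2$, so every rule errs with probability at least $1/4$ under one of them.

The appendices bound $\Omega$ directly. It follows that, with unlimited tasks,
$$k\approx\min\{M^{1/4}/\epsilon,\ \log M/\epsilon^2\}$$
samples per task are necessary and sufficient for a small excess loss $\epsilon$, up to logarithmic factors.

## 6. Conclusions

This work has determined the cost of replacing whole tasks by $k$ of their samples in the ITMI bound, for ERM over finitely many models. The cost follows a fourth-root law up to $M\approx k^2$, and it reaches the uniform-convergence rate for larger classes. The lower bounds are worst-case constructions and do not describe any particular algorithm, such as MAML. A ratio of order $\log^3k$ remains between the bounds when $M<k^8$.

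## Appendix A. Proofs of Lemma 1 and Lemma 2

**Upper bound in Lemma 1.** For a data set $A$, define a law $p(u,A)$ on $\mathcal Y$ as follows. Draw $z$ uniformly from $A$, and then draw independent bits with means $l(w_h(u),z)$. Thus $\Phi(p(u,A))=\min_hL_t(w_h(u)|A)$.

Let $A_i$ be the data set of task $i$ in the joint case, and its test subset in the separate case. Let $A'$ be the corresponding set of a fresh task. Take $\pi_1$ to be the law of $p(U,A_i)$ with $i$ uniform, and $\pi_0$ to be the law of $p(U,A')$.

The expected meta-training loss is at least $\mathbb E_{\pi_1}\Phi$. The expected meta-generalization loss is at most $\mathbb E_{\pi_0}\Phi+\varepsilon_m$. In the joint case, this is (2). In the separate case, (2) first gives
$$\mathbb EL_g(W|T)\le\mathbb E\min_hL_g(w_h(U)|T)+\sqrt{\log M/(2m_{\rm tr})},$$
and a second application compares this minimum with $\Phi(p(U,A'))$.

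Now condition on $i$ and on the $k$ indices drawn, which form a set $S$ with $|S|\le k$. The laws $\pi_1^{(k)}$ and $\pi_0^{(k)}$ arise by applying one channel to $P_{U,Z_{i,S}}$ and to $P_UP_{Z_{i,S}}$. Pinsker's and Jensen's inequalities give $\mathrm{TV}(\pi_0^{(k)},\pi_1^{(k)})\le\sqrt{I_k/2}$, as required.

**Lower bounds in Lemma 1.** Fix priors with $\Delta=\mathbb E_{\pi_0}\Phi-\mathbb E_{\pi_1}\Phi\ge0$. Fix $\rho\in(0,1/2]$, and let $\bar\pi=(1-\rho)\pi_0+\rho\pi_1$.

*The environment.* Hyperparameters are positive integers. A task contains, independently for each $u$:

- a bit $B_u\sim\mathrm{Bernoulli}(\rho)$;
- a distribution $p_u\sim\pi_{B_u}$;
- bits $\sigma_{u,0},\dots,\sigma_{u,k}$, uniform subject to having parity $B_u$, and independent of $p_u$ given $B_u$.

A sample is $Z=(X,(Y_u,\sigma_{u,X})_{u\ge1})$. Here $X$ is uniform on $\{0,\dots,k\}$ and $Y_u\sim p_u$, all independently. The model $w_h(u)$ has loss $Y_{u,h}$.

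*The meta-learner.* Call a task *complete* if all $k+1$ values of $X$ occur in its data. This has probability $\zeta\ge1-(k+1)e^{-m/(k+1)}$. For a complete task $i$, the meta-learner decodes $\tilde B_{i,u}=B_{i,u}$. For any other task, it draws fresh i.i.d. $\mathrm{Bernoulli}(\rho)$ bits $\tilde B_{i,u}$. It returns
$$U=\min\{u:\tilde B_{i,u}=1\text{ for all }i\}.$$

*The information.* Let $\mathbf X$ collect all the indices $X$. Given $\mathbf X$, the output $U$ is geometric with parameter $\omega=\rho^N$. It is therefore independent of $\mathbf X$, and $I(U;Z_{i,S})\le I(U;Z_{i,S}|\mathbf X)$.

Fix $\mathbf X$. An incomplete task is independent of $U$. For a complete task, we may take $|S|=k$. At most $k$ shares of each bit are visible in $Z_{i,S}$. These shares are uniform and jointly independent of $U$ and the loss vectors, so they can be dropped.

Given $U$, the blocks of $k$ loss vectors belonging to different $u$ are independent. Their laws are
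$$\frac{\bar\pi^{(k)}-\omega\pi_1^{(k)}}{1-\omega}\ \ (u<U),\qquad\pi_1^{(k)}\ \ (u=U),\qquad\bar\pi^{(k)}\ \ (u>U).$$
Unconditionally, they are i.i.d. with law $\bar\pi^{(k)}$. Put $\chi^2=\chi^2(\pi_1^{(k)}\|\bar\pi^{(k)})$. Relative entropy is at most the chi-square divergence, and $\mathbb E[U-1]=(1-\omega)/\omega$. Hence
$$I_k\le\chi^2+\frac{1-\omega}\omega\Big(\frac\omega{1-\omega}\Big)^2\chi^2\le2\chi^2.$$

*The gap.* On a fresh task, $p_U\sim\bar\pi$, so the expected meta-generalization loss is at least $\mathbb E_{\bar\pi}\Phi$. On a meta-training task, $p_{i,U}\sim\zeta\pi_1+(1-\zeta)\bar\pi$. Given the tasks, $U$ is independent of the loss vectors. By (2), the expected per-task training loss is at most $\mathbb E\Phi(p_{i,U})+\varepsilon_m$ in both classes. Therefore
$$\mathbb E[\Delta\mathcal L]\ge\zeta(1-\rho)\Delta-\varepsilon_m,$$
which tends to $(1-\rho)\Delta$ as the sample sizes grow.

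Three choices finish the proof.

- If $\pi_0^{(k)}=\pi_1^{(k)}$, then $I_k=0$. Letting $\rho\to0$ gives $\Gamma_{k,M}(0)\ge\Omega(0)$.
- If $\rho=1/2$, then $\chi^2\le\mathrm{TV}(\pi_0^{(k)},\pi_1^{(k)})$. This gives $\Gamma_{k,M}(\eta)\ge\frac12\Omega(\eta/2)$.
- Let $p$ be the point mass at the all-ones vector with probability $(1+t)/2$ under $\pi_0$ and $(1-t)/2$ under $\pi_1$. Otherwise, let it be the point mass at zero. For $\rho=1/2$, we get $\Delta=t$ and $\chi^2=t^2$. Take $t=\sqrt{\eta/2}$. ∎

For the example in Section 4.3, take $\pi_0=\pi_1$, and use two models with constant losses $0$ and $1$. Let the base-learner choose the first exactly when it can decode $B_u$ and finds $B_u=1$. Then $I_k=0$, while the gap tends to $1-\rho$.

**Proof of Lemma 2.** The pairs
$$(\Delta,\nu)=(\mathbb E_{\pi_0}\Phi-\mathbb E_{\pi_1}\Phi,\ \pi_0^{(k)}-\pi_1^{(k)})$$
form a compact convex set in finite dimension. Consider $\Delta-\langle\nu,g\rangle+\delta\operatorname{osc}g$. Its infimum over $g$ is $\Delta$ if $\|\nu\|_1/2\le\delta$, and $-\infty$ otherwise. Its supremum over pairs is the expression minimized in (4). The function is affine in the pair and convex in $g$, so the minimax theorem gives (4).

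Take $\delta=\eta/2$, and choose $g$ for which this expression is below $2\mathcal E$. Symmetrize $g$, and add a constant so that $|P_g-\Phi|\le\mathcal E$. Then $|P_g|\le2$. If $\eta>0$, we also have $\operatorname{osc}g\le4/\eta$, so $|g|\le2+4/\eta\le(e/\eta)^3$.

For any $\eta$, the polarization identity gives
$$g(y_1,\dots,y_k)=\frac1{k!}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}|S|^kP_g(p_S),$$
where $p_S$ is the empirical distribution of $(y_j)_{j\in S}$. Hence $|g|\le2(2e)^k\le e^{3k}$. ∎

## Appendix B. Proof of Theorem 1

By Lemma 1 and (4), it suffices to construct suitable estimators $g$. For (5), let $g\in[0,1]$ be the smallest coordinate of the sample mean. Then (2) gives $0\le\Phi-P_g\le\sqrt{\log M/(2k)}$.

For (6), we use classical properties of the Bessel function $J_0$ and the Laguerre polynomials $\mathsf L_j$ [22]. For $x,t\ge0$ and $\operatorname{Re}a>0$, we have $|J_0(x)|\le1$, $|\mathsf L_j(x)|\le e^{x/2}$, and
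$$e^{-at}=\int_0^\infty\frac{e^{-x/a}}aJ_0(2\sqrt{xt})\,dx,\qquad\mathbb E_{K\sim\mathrm{Poisson}(t)}\mathsf L_K(x)=J_0(2\sqrt{xt}).\tag{B1}$$

**Lemma B1.** *Let $n$ be a positive integer, $Q=4n$, $q=2\lfloor\log_2Q\rfloor+3$, $H\ge q\log(34n)$ and $\nu>0$. Let $\phi$ map $\mathcal Y$ to the $Q$th roots of unity. There is a randomized complex statistic $\psi$ of a $\mathrm{Poisson}(\nu)$ number of i.i.d. samples such that, for every sampling law $p$,*
$$|\psi|\le e^{H+34nH/\nu},\qquad\big|\mathbb E\psi-e^{-n\mathbb E_p[1-\phi(Y)]}\big|\le e^{-H}.$$

*Proof.* Consider the $q$ complex numbers
$$\beta_*=4,\qquad\beta_j^\pm=4^{-j}\pm\mathrm i\,2^{2-j}\quad(0\le j\le\lfloor\log_2Q\rfloor).$$
We claim that $1-\phi(y)=\sum_vc_v(y)\beta_v$, with $c_v(y)\ge0$ and $\sum_vc_v(y)\le1$.

If $\phi(y)=1$, take zero weights. Otherwise, write $\phi(y)=e^{\mathrm i\alpha}$ and $s=|\sin(\alpha/2)|\ge2/Q$. Choose $j$ with $2^{-j-1}<s\le2^{-j}$. Since $|\sin\alpha|\le2^{1-j}$, weights on $\beta_j^\pm$ with sum $1/2$ can match the imaginary part. They contribute the real part $4^{-j}/2$, and
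$$4^{-j}/2<2s^2=1-\cos\alpha\le2.$$
A weight of at most $1/2$ on $\beta_*$ supplies the rest. This proves the claim.

Put $a_v=n\beta_v$ and $t_v=\mathbb E_pc_v(Y)$. The target equals $\prod_ve^{-a_vt_v}$. We have $|a_v|\ge1$ and $\operatorname{Re}(1/a_v)\ge1/(17n)$, so
$$|a_v^{-1}e^{-x/a_v}|\le e^{-x/(17n)}.$$

Give each sample $Y$ the label $v$ with probability $c_v(Y)$, and no label otherwise. The label counts $K_v$ are independent $\mathrm{Poisson}(\nu t_v)$ variables. Define
$$\psi=\int_{x\in\mathbb R_+^q,\ \|x\|_1\le68nH}\ \prod_v\frac{e^{-x_v/a_v}}{a_v}\,\mathsf L_{K_v}(x_v/\nu)\,dx.$$
The Laguerre bound gives $|\psi|\le(17n)^qe^{34nH/\nu}$. By (B1), the bias is the omitted part of the product of Bessel integrals. Its modulus is at most
$$\int_{\|x\|_1>68nH}e^{-\|x\|_1/(17n)}dx\le e^{-2H}(34n)^q\le e^{-H}.\qquad∎$$

**Proof of (6).** Let $H=C_0\sqrt M\log^2k$. Since $M\le k^2$, we can choose the universal constant $C_0$ so that, for all $1\le n\le k^2$,
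$$e^H\ge\max\{(34n)^q,\ 5n(MQ)^D\},\qquad\text{where }D=\lceil\tfrac12\sqrt M\log(2n)\rceil.$$
If $b\le512H$, then (5) implies (6). Otherwise, set $n=\lfloor kb/(512H)\rfloor$, so that $512<k\le n\le k^2$.

*Step 1: a larger virtual sample.* Let $V$ be the sum of $K\sim\mathrm{Poisson}(n)$ samples from $p$. Each $V_h$ is Poisson with mean at most $n$. Thus $\log\mathbb Ee^{s(\mathbb EV_h-V_h)}\le ns^2/2$ for $s\ge0$, which gives
$$0\le\Phi(p)-\mathbb E\min_hV_h/n\le\sqrt{2\log M/n}.$$
Reducing $V$ modulo $Q$ changes this expectation by at most
$$\mathbb E[K\mathbf 1\{K\ge4n\}]/n=\Pr(K\ge4n-1)\le1/n.$$

*Step 2: few coordinates at a time.* With $\mathsf T_D$ the Chebyshev polynomial, let
$$A(x)=\mathsf T_D\Big(\frac{M+1-2x}{M-1}\Big)\Big/\mathsf T_D\Big(\frac{M+1}{M-1}\Big).$$
The denominator is at least $\frac12e^{2D/\sqrt M}\ge n$. Hence $A(0)=1$ and $|A|\le1/n$ on $[1,M]$. For $v\in\{0,\dots,Q-1\}^M$, define
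$$F(v)=\frac1n\sum_{t=1}^{Q-1}A\big(\#\{h:v_h<t\}\big).$$
Then $|F(v)-\min_hv_h/n|\le4/n$, and $|F|\le5$.

*Step 3: Fourier expansion.* Since $A$ has degree $D$, the function $F$ is a sum of functions of at most $D$ coordinates. Its Fourier expansion on $\mathbb Z_Q^M$ therefore contains at most $(MQ)^D$ characters $\phi$. Each coefficient has modulus at most $5$, so $\sum_\phi|\hat F(\phi)|\le e^H/n$. Moreover,
$$\mathbb EF(V\bmod Q)=\sum_\phi\hat F(\phi)\,e^{-n\mathbb E_p[1-\phi(Y)]}.$$
Apply Lemma B1 to each character, using the same sample and $\nu=k/e^2$. The statistic $g_0=\operatorname{Re}\sum_\phi\hat F(\phi)\psi_\phi$ estimates this sum with bias at most $1/n$. Since $n\ge k$,
$$|g_0|\le e^{(2+34e^2)nH/k}\le e^{b/2}.$$

*Step 4: exactly $k$ samples.* The Poisson sample size exceeds $k$ with probability at most $(e\nu/k)^k=e^{-k}$. Replace $g_0$ by zero on this event. Then average over the sample size and the labels. This gives $g:\mathcal Y^k\to\mathbb R$ with $|g|\le e^{b/2}$ and
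$$|P_g-\Phi|\le\sqrt{\frac{2\log M}n}+\frac6n+e^{-k/2}\le C\frac{M^{1/4}\log^{3/2}k}{\sqrt{kb}}.$$
Substituting into (4), with $\delta=\sqrt{\eta/2}$, proves (6). ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** If $\kappa\le\max\{4\log k,\sqrt M\}$, the claim follows from (5) and $M\le k^8$. Otherwise $M<k^2$, and we use (6) with $b=\kappa/2$. Its first term is $O(1/k)$, because $e^b\eta\le e^{1-\kappa/2}\le e/k^2$. This term is absorbed since $R_{k,M}(\eta)\ge1/k$.

The lower bound needs two priors that match many moments, although only one of them is likely to reach zero.

**Lemma C1.** *Let $s=\lceil\log(64M)\rceil$, let $r\ge s$ be an integer, and let $\theta>0$. Put $\gamma=\theta/(4e^2rs)$. There are probability measures $A,B$ on $[-\theta,\theta]$ with equal moments up to order $r$ and*
$$A((-\gamma,\theta])\le\frac1{16M},\qquad B(\{0\})\ge\frac14.$$

*Proof.* By scaling, take $\theta=1$. Let $q$ have degree at most $r$, with $\|q\|_{[-1,1]}=1$. The Bernstein–Walsh inequality gives
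$$|q(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^r\le e^{r|z|}\qquad(z\in\mathbb C).$$
By Cauchy's estimate, the $j$th coefficient of $q$ has modulus at most $(er/j)^j$.

Let $\tilde q$ be the truncation of $q$ at degree $s$, and let $t=s/(e^2r)$. On $[-t,0]$ we have $|q-\tilde q|\le\sum_{j>s}e^{-j}\le e^{-s}$. Since $\gamma=t/(4s^2)$, inequality (3) gives
$$\|\tilde q\|_{[-t,0]}\le\|\tilde q\|_{[-t,-\gamma]}+\tfrac12\|\tilde q\|_{[-t,0]}.$$
Consequently, every polynomial $q$ of degree at most $r$ satisfies
$$|q(0)|\le2\|q\|_{[-1,-\gamma]}+\frac1{32M}\|q\|_{[-1,1]}.$$

By the Hahn–Banach and Riesz theorems, $q(0)=\int q\,d(\nu_1+\nu_2)$ for all such $q$. Here $\nu_1$ is a signed measure on $[-1,-\gamma]$ of norm at most $2$, and $\nu_2$ is a signed measure on $[-1,1]$ of norm at most $1/(32M)$.

Subtract $\nu_1+\nu_2$ from the unit mass at zero. The result annihilates polynomials of degree at most $r$, and it has an atom of mass at least $1/2$ at zero. Its positive and negative parts have a common mass in $[1/2,2]$. Normalize them to obtain $B$ and $A$, respectively. On $(-\gamma,1]$, only $\nu_2$ contributes negative mass, so both stated bounds follow. ∎

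**Lower bound.** By Lemma 1, it suffices to prove $\Omega(\eta/2)\ge cR_{k,M}(\eta)/\log^{3/2}k$. For $M\ge k^2$, we have $R_{k,M}(\eta)=k^{-1/2}$. By monotonicity, we may thus assume $M\le k^2$.

Take $\mathcal E$ and $g$ as in Lemma 2. For a large universal constant $C_1$, set
$$r=\lceil C_1(\kappa/\sqrt M+\log k)\rceil,\qquad\theta^2=\min\{1,r/(e^5k)\}.$$
Then $r\ge s$, and Lemma C1 supplies $A$, $B$ and $\gamma$.

*Step 1: a target with small range.* For $x\in[-1,1]^M$, let $p_x$ have independent coordinates with means $(1-x_h)/2$. Then $\Phi(p_x)=(1-\max_hx_h)/2$. For $x\in[-1,1]^{M-1}$, define
$$\Psi(x)=\gamma+2\Phi(p_{(x,0)})-2\Phi(p_{(x,-\gamma)}).$$
This function lies in $[0,\gamma]$. It equals $0$ if $\max_hx_h\le-\gamma$, and it equals $\gamma$ if $\max_hx_h\ge0$.

Average $g$ over the last coordinate under each of these two laws, and form the same linear combination. This gives an estimator $\tilde g$ of $\Psi$, based on the first $M-1$ coordinates, with bias at most $4\mathcal E$ and $|\tilde g|\le5e^{3\kappa}$.

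*Step 2: one coordinate reveals little.* Let $A^{(k)}$ and $B^{(k)}$ be the laws of the $k$ bits in one coordinate when its parameter is drawn from $A$ or $B$. Given the parameter $x$, these bits have density $\prod_j(1+x(1-2y_j))$ relative to the uniform law. Cauchy–Schwarz, Parseval's identity and moment matching give
$$\|B^{(k)}-A^{(k)}\|_1^2\le4\sum_{j>r}\binom kj\theta^{2j}\le4\sum_{j>r}e^{-4j}\le e^{-4r}.$$

*Step 3: a low-degree polynomial.* Draw $x_1,\dots,x_{M-1}$ independently from $(1-z)A+zB$. Let $f(z)=\mathbb E\Psi(x)$ and
$$F(z)=\mathbb E\tilde g=\int\tilde g\ d\big(A^{(k)}+z(B^{(k)}-A^{(k)})\big)^{\otimes(M-1)}.$$
The coefficient of $z^j$ in $F$ has modulus at most $5e^{3\kappa}M^je^{-2rj}\le5e^{3\kappa-rj}$.

Let $F_D$ be the truncation of $F$ at degree $D=\lfloor\sqrt{M-1}/4\rfloor$. Since $D+1\ge\max\{1,\sqrt M/6\}$, taking $C_1\ge36$ gives
$$\|F-F_D\|_{[0,1]}\le10e^{3\kappa-r(D+1)}\le10e^{-r/2}.$$
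Thus $\|F_D-f\|_{[0,1]}\le\mathcal E'$, where $\mathcal E'=4\mathcal E+10e^{-r/2}$.

*Step 4: the target rises too quickly.* Lemma C1 gives
$$f(0)\le\gamma/16,\qquad f\big(1/(M-1)\big)\ge(1-e^{-1/4})\gamma\ge3\gamma/16.$$
The oscillation of $F_D$ on $[0,1]$ is at most $\gamma+2\mathcal E'$. By (3),
$$\frac\gamma8-2\mathcal E'\le\frac{D^2}{M-1}(\gamma+2\mathcal E')\le\frac{\gamma+2\mathcal E'}{16}.$$
Hence $\mathcal E'\ge\gamma/34$.

We have $\gamma\ge1/(4e^{9/2}r^2\sqrt k)$ and $r\ge C_1\log k$. A large enough $C_1$ therefore ensures $10e^{-r/2}\le\gamma/68$, so $\mathcal E\ge\gamma/272$. Finally, $r\le Ck$ implies $\theta\ge c\sqrt{r/k}$, and thus
$$\gamma\ge\frac c{s\sqrt{rk}}\ge\frac{c\,R_{k,M}(\eta)}{\log^{3/2}k}.$$
Letting $\mathcal E\downarrow\frac12\Omega(\eta/2)$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

Take $\mathcal E$ and $g$ from Lemma 2 with $\eta=0$, so that $|g|\le e^{3k}$. Fix $a\in(0,1]$ and $\vartheta\in(0,1)$. Define $\gamma\in(0,1)$ by
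$$\frac{k(1+a)\gamma^2}{2(1-\gamma^2)}=\vartheta\log M.$$

Mark each coordinate independently with probability $z/M$. Let $p$ be the product law with mean $(1-\gamma)/2$ on marked coordinates and mean $1/2$ elsewhere. For $z\in[0,M]$,
$$f(z):=\mathbb E\Phi(p)=\tfrac12-\tfrac\gamma2\big(1-(1-z/M)^M\big).$$
Let $\mathbb E_0$ denote expectation under fair bits. Let $\Lambda_h$ be the likelihood ratio of the $k$ bits of coordinate $h$, marked against unmarked. Then
$$F(z):=\mathbb EP_g(p)=\mathbb E_0\Big[g\prod_{h=1}^M\Big(1+\frac zM(\Lambda_h-1)\Big)\Big],$$
and $|F-f|\le\mathcal E$ on $[0,M]$. We now bound the polynomial $F$ at complex arguments.

Since $0\le\binom{1+a}{2j}\le\binom{1+a}2$ for $j\ge1$,
$$\mathbb E_0\Lambda_h^{1+a}=\Big(\frac{(1+\gamma)^{1+a}+(1-\gamma)^{1+a}}2\Big)^k\le\exp\Big(\frac{ka(1+a)\gamma^2}{2(1-\gamma^2)}\Big)=M^{a\vartheta}.$$
Hence $\mathbb E_0|\Lambda_h-1|^{1+a}\le2M^{a\vartheta}$.

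Every complex $w$ satisfies
$$|1+w|\le1+\operatorname{Re}w+2|w|^{1+a}.$$
For $|w|\le1$, this follows from $|1+w|\le(1+|1+w|^2)/2$. For $|w|>1$, it follows from the triangle inequality. The linear term has zero mean because $\mathbb E_0\Lambda_h=1$. By independence,
$$|F(z)|\le\exp\big(3k+4|z|^{1+a}M^{-a(1-\vartheta)}\big).$$

Put $\varrho=M^{a(1-\vartheta)/(1+a)}$. Then $|F|\le e^{3k+4}$ on the disc $|z|\le\varrho$. By Cauchy's estimate, truncating $F$ at degree $4k+4\le6k$ changes it by at most $e^{-k}$ on $[0,\varrho/e]$. On this interval, the truncation is within $\mathcal E'=\mathcal E+e^{-k}$ of $f$, so its oscillation is at most $\gamma/2+2\mathcal E'$.

For $0<z\le\varrho/e$, let $\xi=100k^2z/\varrho$. Inequality (3) gives
$$\tfrac\gamma2(1-e^{-z})-2\mathcal E'\le\xi\big(\tfrac\gamma2+2\mathcal E'\big).$$
Letting $\mathcal E\downarrow\Omega(0)/2$ and using Lemma 1, we obtain
$$\Gamma_{k,M}(0)=\Omega(0)\ge\frac\gamma2\cdot\frac{1-e^{-z}-\xi}{1+\xi}-2e^{-k}.\tag{D1}$$

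For the first claim, take $a=1$, $\vartheta=1/4$ and $z=1$. Then $\varrho\ge k^3$, $\xi\le100/k$ and $\gamma^2\ge\log M/(5k)$. Thus (D1) proves the claim for all $k$ above a universal constant. Theorem 2 covers the remaining $k$, since $\log M/k\le1$.

For the second claim, keep $a$ and $\vartheta$ fixed, and take $z=k$. Since $\log M/\log k\to\infty$, we have $\xi\to0$. Since $\log M/k\to0$,
$$\frac\gamma2\sim\sqrt{\frac\vartheta{1+a}}\sqrt{\frac{\log M}{2k}}.$$
Apply (D1), and then let $a\downarrow0$ and $\vartheta\uparrow1$. The matching upper bound is (5). ∎
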